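\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\deff}{d_{\mathrm{eff}}}

\begin{document}

\title{A Short Regret Proof for Bandit Based LLM Selection in a Pipeline of Subtasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Regret Proof for LLM Selection in a Pipeline}
\institute{}
\maketitle

\begin{abstract}
When a task is split among several large language models (LLMs), the model chosen for one subtask writes the prompt for the next. Atalar, Zhang and Joe-Wong proposed the Sequential Bandits algorithm to learn these choices online, and stated a regret bound of $\tilde O(K\deff\sqrt T)$ for $K$ subtasks and $T$ queries. We give a one-page proof that exchanges one LLM in a plan and tracks one determinant per subtask. It uses no induction on value functions and imports no bandit lemma. The original proof relies on two conditions missing from the printed statement, and we show that the statement is false if either is dropped. We prove it under these conditions, with the same propagation constant. Our estimate is also two-sided: under the first condition alone, the regret is within $\tilde O(K\deff\sqrt T)$ of an explicit term, which the second condition sets to zero.

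\keywords{neural bandits \and LLM pipelines \and regret analysis.}
\end{abstract}

\section{Introduction}
Tasks given to large language models (LLMs) are often carried out in steps. One model may condense a document, for instance, and a second may answer a question from the condensed text. Each step offers several models whose quality and price must be learned from use. Sequential Bandits, due to Atalar, Zhang and Joe-Wong~\cite{azj}, does this by running a neural upper confidence bound (UCB) rule at each of $K$ subtasks. Their Theorem~1 states that its regret over $T$ queries, against the best sequence of LLMs for each query, is $\tilde O(K\deff\sqrt T)$. Here $\deff$ is an effective dimension of the neural tangent kernel (NTK).

Their proof, the only one we know of, runs a backward induction on value functions and then invokes Lemma~5.4 of the NeuralUCB analysis~\cite{zhou}. We ask: \textbf{How little is needed to prove this bound?}

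\textbf{Research Challenges.} The first challenge is the statement itself, since the proof in~\cite{azj} uses two conditions that the theorem does not list. One is an \emph{alignment} inequality, introduced midway through that proof. The other is tacit: the arm $a^*_{t,i}$ is defined as the best one for the current subtask, and is then used as the best one for the whole remaining pipeline. Neither condition can be dropped, so \emph{the theorem is false as printed}, and the result to be proved is the theorem with these conditions included.

The second challenge is that Lemma~5.4 of~\cite{zhou} treats one network that is updated after every pull. Sequential Bandits has a network for every (subtask, LLM) pair, and its cost matrices are shared between subtasks and updated once per round. A direct argument handles these features and makes that lemma unnecessary.

We make three \textbf{contributions}:
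\begin{itemize}
\item We give a \textbf{short proof} of the regret bound under the hypotheses that the original proof uses.
\item We \textbf{characterize} when the bound holds. Under alignment, it holds if and only if the total loss from ignoring later subtasks obeys the same bound.
\item We give \textbf{counterexamples} with linear regret when either unlisted condition is removed.
\end{itemize}
After reviewing earlier work (Sec.~\ref{sec:related}), we recall the model (Sec.~\ref{sec:model}) and the algorithm (Sec.~\ref{sec:alg}). Sec.~\ref{sec:theory} states the results, Sec.~\ref{sec:counter} gives the counterexamples, and Sec.~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
We draw on three lines of work.

\textbf{Bandits for LLM Selection}. The model, the algorithm, the alignment condition and the target bound all come from~\cite{azj}, as does the plan of reducing pipeline regret to regret at each subtask. Poon et al.~\cite{poon} keep one linear model per LLM and bound the \emph{myopic} regret, which they distinguish from regret against the best sequence. Other methods treat a whole workflow or combination of models as one arm~\cite{hua,sun}. Our theorem quantifies the difference between the myopic and the end-to-end benchmarks for Sequential Bandits.

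\textbf{Optimism and Determinants}. Charging confidence widths to the growth of a determinant is the elliptical potential method~\cite{dani,srinivas,abbasi}. Zhou et al.~\cite{zhou} compare this determinant with that of the NTK matrix. We use both ideas and prove the forms we need. Multiplying the determinants of all matrices that a subtask consults lets us treat rewards, costs and all arms together.

\textbf{Error Propagation in Sequential Decisions}. Our telescoping sum, like the one in~\cite{azj}, is a deterministic case of the performance difference identity~\cite{kakade}. It is well known that Lipschitz rewards and transitions give Lipschitz values~\cite{asadi,domingues}. In place of the induction in~\cite{azj}, we use a familiar device from optimal control: apply the same actions from two starting points, and maximize only afterwards.

\section{Problem Formulation}\label{sec:model}
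\textbf{Bandit Formulation.} Subtask $i\in[K]$ has a set $\mathcal A_i$ of at most $N$ arms (LLMs). On context $x$, arm $a$ has mean reward $h_i(x,a)$ and cost $c_i(x,a)$, and produces the next context $o_i(x,a)$. The last output is never used, so we take $o_K$ to be constant. The \textbf{net reward} is $n_i=h_i-\alpha_ic_i$, with weights $0\le\alpha_i\le\alpha$. The queries $q_1,\dots,q_T$ are fixed in advance, and contexts are unit vectors, as required in~\cite{zhou}. In round $t$ the learner starts at $x_{t,1}=q_t$, plays $a_{t,i}$ at subtask $i$, and moves to $x_{t,i+1}=o_i(x_{t,i},a_{t,i})$.

\textbf{Problem Objective.} A \emph{plan} is a sequence $p\in\mathcal A_1\times\dots\times\mathcal A_K$. Let $F_t(p)$ be the total net reward obtained by running $p$ on $q_t$. For a prefix $u$, let $F_t(u)$ be the maximum of $F_t(p)$ over plans that begin with $u$. The dynamic pipeline oracle of~\cite{azj} earns $F_t(\emptyset)$, so the \textbf{regret} is
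\[
R_T=\sum_{t=1}^T\bigl[F_t(\emptyset)-F_t(a_{t,1},\dots,a_{t,K})\bigr].
\]

\textbf{Greedy Arms.} Fix a \emph{greedy} arm $g_{t,i}\in\arg\max_a n_i(x_{t,i},a)$ for each $t,i$, and write $a_{t,<i}=(a_{t,1},\dots,a_{t,i-1})$. Define the single-step regret and the \textbf{myopia loss} by
\begin{align*}
y_{t,i}&=n_i(x_{t,i},g_{t,i})-n_i(x_{t,i},a_{t,i}),\\
M_T&=\sum_{t=1}^T\sum_{i=1}^K\bigl[F_t(a_{t,<i})-F_t(a_{t,<i},g_{t,i})\bigr].
\end{align*}
Both are nonnegative. In terms of the value function $V_i$ of~\cite{azj}, the summand of $M_T$ is
\[
V_i(x_{t,i})-n_i(x_{t,i},g_{t,i})-V_{i+1}(o_i(x_{t,i},g_{t,i})).
\]
The proof there sets this quantity to zero when it expands $\Delta_{t,i}$. Its tacit condition is therefore $M_T=0$.

\section{Sequential Bandits Algorithm}\label{sec:alg}
The algorithm of~\cite{azj} has a ReLU reward network for each pair $(i,a)$, trained on the noisy rewards of that pair, and one cost model. It keeps a \emph{design matrix} $Z^h(i,a)$ for each pair and $Z^c(a)$ for each LLM, all initially $\lambda I$.

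\textbf{Selection and Update.} At context $x_{t,i}$, the models give each arm $a$ an estimated net reward $\hat n_{t,i}(a)$. They also give two \emph{features} $\phi^h_{t,i}(a)$ and $\phi^c_{t,i}(a)$, which are their parameter gradients divided by the square roots of their widths. Write $\|\phi\|_A=\sqrt{\phi^\top A\phi}$. Using the design matrices from the start of the round, set
\begin{gather*}
\sigma^h_{t,i}(a)=\|\phi^h_{t,i}(a)\|_{Z^h(i,a)^{-1}},\qquad
\sigma^c_{t,i}(a)=\|\phi^c_{t,i}(a)\|_{Z^c(a)^{-1}},\\
w_{t,i}(a)=\beta_{h,t}\,\sigma^h_{t,i}(a)+\alpha_i\beta_{c,t}\,\sigma^c_{t,i}(a).
\end{gather*}
The algorithm plays $a_{t,i}\in\arg\max_a\{\hat n_{t,i}(a)+w_{t,i}(a)\}$. At the end of the round, each of the $K$ plays adds $\phi\phi^\top$, for each of its two features $\phi$, to the corresponding design matrix. The models are then retrained.

The radii $\beta_{h,t},\beta_{c,t}$ may depend on the arm. Each has the form
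\begin{equation}\label{eq:radius}
Q\sqrt{\log\det(Z/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,S
\end{equation}
for a design matrix $Z$, a noise level $Q$ and a norm bound $S$. We absorb the token price into these constants, and let $Q,S$ denote the larger of their reward and cost values.

\textbf{Effective Dimension.} Each model is evaluated on a list of $\ell\le KNT$ inputs, counted with repetition. If $H\succeq0$ is its NTK matrix on that list, its effective dimension~\cite{zhou} is $\log\det(I+H/\lambda)/\log(1+\ell/\lambda)$. The maximum over all models is $\deff$. It is at least $1$, because $\det(I+H/\lambda)\ge1+\operatorname{tr}H/\lambda$ and the ReLU NTK has diagonal at least $1$.

\section{Theoretical Results}\label{sec:theory}
Lemma~\ref{lem:exchange} bounds the effect of exchanging one arm. Lemma~\ref{lem:det} bounds the determinants of the design matrices, and Lemma~\ref{lem:stage} charges single-step regret to their growth. Theorem~\ref{thm:main} then follows from one telescoping sum. All proofs are in the Appendix.

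The first three hypotheses below are those of~\cite[Theorem~1]{azj}. The fourth is the one introduced in its proof.
\begin{description}
\item[(A1) Confidence.] $|\hat n_{t,i}(a)-n_i(x_{t,i},a)|\le w_{t,i}(a)+\epsilon$ for all $t,i,a$.
\item[(A2) Smoothness.] Each $n_i(\cdot,a)$ is $L_n$-Lipschitz and each $o_i(\cdot,a)$ is $L_o$-Lipschitz.
\item[(A3) Large width.] $\epsilon\le T^{-1/2}$, and the inner product of any two features of one model is within $\lambda/(KT)^2$ of the corresponding NTK entry.
\item[(A4) Alignment.] $\|o_i(x_{t,i},g_{t,i})-o_i(x_{t,i},a_{t,i})\|_2\le C\,y_{t,i}$ for all $t,i$.
\end{description}
Condition (A1) is the sum of the reward and cost events assumed in~\cite{azj}, with $\epsilon=\epsilon_m+\alpha\epsilon_n$ in their notation. Condition (A2) follows from their Lipschitz assumptions, with $L_n=L_h+\alpha L_c$. Condition (A3) is all that we use of their width requirements (see Appendix~\ref{app:width}).

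By (A2) and the unit norm of contexts, all gaps $n_i(x,a)-n_i(x,a')$ are at most some $B$ independent of $T$. Put
\begin{align*}
\Lambda&=L_n\textstyle\sum_{j=0}^{K-2}L_o^j, &
\gamma&=1+\deff\log(1+KNT/\lambda),\\
\beta&=Q\sqrt{\gamma+2\log(1/\delta)}+\sqrt\lambda\,S, &
b&=\max\{B,\,2(1+\alpha)\beta\}.
\end{align*}

\begin{lemma}[Exchanging One Arm]\label{lem:exchange}
Assume (A2). Let $u$ be a prefix of length $i-1$ that leads from $q_t$ to the context $x$. For all $a,a'\in\mathcal A_i$,
\[
\bigl|F_t(u,a')-F_t(u,a)-[n_i(x,a')-n_i(x,a)]\bigr|\le\Lambda\|o_i(x,a')-o_i(x,a)\|_2 .
\]
\end{lemma}

\begin{lemma}[Determinant Bound]\label{lem:det}
Assume (A3). At all times, every design matrix $Z$ satisfies $\log\det(Z/\lambda)\le\gamma$. Hence, by~\eqref{eq:radius}, every radius is at most $\beta$.
\end{lemma}

\begin{lemma}[Regret at One Subtask]\label{lem:stage}
Assume (A1)--(A3). For every $i$,
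\[
\sum_{t=1}^T y_{t,i}\le 2b\sqrt{N\gamma T}+2\epsilon T .
\]
\end{lemma}

\begin{theorem}[Pipeline Regret]\label{thm:main}
On every run that satisfies (A1)--(A4),
\begin{equation}\label{eq:main}
|R_T-M_T|\le 2(1+C\Lambda)K\bigl(b\sqrt{N\gamma T}+\epsilon T\bigr)=\tilde O(K\deff\sqrt T).
\end{equation}
Thus $R_T=\tilde O(K\deff\sqrt T)$ if and only if $M_T=\tilde O(K\deff\sqrt T)$. In particular, the bound holds in the case $M_T=0$ treated in~\cite{azj}.
\end{theorem}

The tacit condition is automatic when the subtasks are weakly coupled.

\begin{corollary}[Weak Coupling]\label{cor:weak}
Assume (A1)--(A3) and $C\Lambda\le1$. Suppose that for all $t,i$ and every arm $a$,
\[
\|o_i(x_{t,i},g_{t,i})-o_i(x_{t,i},a)\|_2\le C\,[n_i(x_{t,i},g_{t,i})-n_i(x_{t,i},a)].
\]
Then $M_T=0$ and $R_T=\tilde O(K\deff\sqrt T)$.
\end{corollary}

\textbf{Hidden Constants.} The $\tilde O$ notation treats $N$, $1+C\Lambda$ and $B,Q,S,\alpha,\lambda$ as constants. The factor $1+C\Lambda$ is the largest value of the constant $C_{\mathrm{Lip}}$ suppressed in~\cite{azj}, and it is bounded independently of $K$ when $L_o<1$. The calculation in~\cite{azj} shows $N$ only inside a logarithm, but the factor $\sqrt N$ is unavoidable. With $K=1$ and nearly identical queries, the model contains the $N$-armed bandit with $\deff=O(1)$, whose minimax regret is $\Omega(\sqrt{NT})$ for $T\ge N$~\cite{auer}.

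\textbf{The Other Reading of $a^*_{t,i}$.} The proof of Theorem~\ref{thm:main} uses only two facts about $g_{t,i}$, namely $y_{t,i}\ge0$ and (A4). One may therefore take $g_{t,i}$ to be the oracle's choice at $x_{t,i}$ whenever that choice has these two properties. This again gives $M_T=0$.

\section{Counterexamples}\label{sec:counter}
One family of pipelines shows that neither unlisted condition can be dropped. This section is not used in the proof of Theorem~\ref{thm:main}.

\textbf{Construction.} Let $K=2$, with arms $a\in\{+1,-1\}$ for the first subtask and one arm for the second. All token prices are zero, so true and predicted costs vanish. The cost model may be any model whose NTK is continuous in the context. Fix $\rho\in[0,1)$, $\tau\in\{+1,-1\}$ and $s\in[1/2,1/\sqrt2)$. The queries are $q_t=(s,s,z_t)$, for distinct $z_t\in\mathbb R^2$ of norm $\sqrt{1-2s^2}$. On the contexts $x=(s,v,z_t)$ with $v=\pm s$, define the instance $\mathcal I(\rho,\tau)$ by
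\[
o_1(x,a)=(s,av,z_t),\qquad h_1(x,a)=\frac{s+\rho av}{2},\qquad h_2(x)=\frac{s+\tau v}{2}.
\]

\begin{proposition}[Linear Regret]\label{prop:counter}
For each $T$, take $s$ close enough to $1/\sqrt2$ and then the widths large enough. These instances satisfy the printed hypotheses of~\cite[Theorem~1]{azj} with high probability, with $\deff=O(1)$ and constants independent of $T$. Moreover:
\begin{enumerate}
\item For $0<\rho<1$, the instance $\mathcal I(\rho,-1)$ satisfies alignment for every arm, with $C\Lambda=1/\rho$. Yet $R_T\ge(1-\rho)T/2-\tilde O(\sqrt T)$ on every run that satisfies (A1) and (A3).
\item The instances $\mathcal I(0,+1)$ and $\mathcal I(0,-1)$ both admit greedy arms with $M_T=0$. Yet when they are run with the same randomness, their regrets sum to at least $T/2$.
\end{enumerate}
\end{proposition}

Part~1 also shows that the threshold $C\Lambda\le1$ in Corollary~\ref{cor:weak} cannot be raised.

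\section{Conclusion}\label{sec:conc}
The regret bound for Sequential Bandits follows from exchanging one arm in a plan and tracking one determinant per subtask. Under alignment, this argument determines the regret up to $\tilde O(K\deff\sqrt T)$: it equals the myopia loss. The algorithm therefore meets the stated bound exactly when choosing the best LLM for the current subtask is nearly optimal for the pipeline. Other pipelines call for a selection rule that also uses downstream rewards.

\section{Appendix}
\subsection{Proofs}

\begin{proof}(Lemma~\ref{lem:exchange})
Let $\Delta=\|o_i(x,a')-o_i(x,a)\|_2$. Complete $(u,a')$ and $(u,a)$ with the same remaining arms. The two plans earn the same before subtask $i$, and their earnings at subtask $i$ differ by $n_i(x,a')-n_i(x,a)$. At subtask $i+1+j$ their contexts are within $L_o^j\Delta$, so their net rewards are within $L_nL_o^j\Delta$. These later differences sum to at most $\Lambda\Delta$. This holds for every common completion, so it also holds for the maxima over completions. \qed
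\end{proof}

\begin{proof}(Lemma~\ref{lem:det})
Write $Z=\lambda I+\Phi\Phi^\top$, where the columns of $\Phi$ are the $r\le KT$ features added so far. We may assume $r\ge1$. Let $H'$ be the corresponding $r\times r$ principal submatrix of the model's NTK matrix $H$. By (A3), $\Phi^\top\Phi-H'$ has operator norm at most $r\lambda/(KT)^2\le\lambda/r$. Thus $I+\Phi^\top\Phi/\lambda\preceq(1+1/r)(I+H'/\lambda)$, and
\[
\det(Z/\lambda)=\det(I+\Phi^\top\Phi/\lambda)\le e\det(I+H'/\lambda)\le e\det(I+H/\lambda)\le e^{\gamma}.
\]
The middle inequality holds because a Schur complement in a matrix $\succeq I$ is itself $\succeq I$. The last one is the definition of $\deff$. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:stage})
Fix $i$. In round $t$, drop the indices $t,i$ and the context. By (A1), the selection rule, and (A1) again,
\[
n(g)\le\hat n(g)+w(g)+\epsilon\le\hat n(a)+w(a)+\epsilon\le n(a)+2w(a)+2\epsilon .
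\]
Let $\omega_t=\min\{1,\max\{\sigma^h(a),\sigma^c(a)\}\}$. If $\omega_t<1$, then $2w(a)\le b\,\omega_t$ by Lemma~\ref{lem:det}. If $\omega_t=1$, then $y_{t,i}\le B\le b\,\omega_t$. In both cases,
\begin{equation}\label{eq:step}
y_{t,i}\le b\,\omega_t+2\epsilon .
\end{equation}
Let $D_t$ be the product of $\det(Z/\lambda)$, after round $t$, over the at most $2N$ design matrices that subtask $i$ consults. Since
\[
\det(Z+\phi\phi^\top)=\bigl(1+\|\phi\|_{Z^{-1}}^2\bigr)\det Z,
\]
applying the updates of subtask $i$ first multiplies $D_{t-1}$ by at least $1+\omega_t^2$, and the other updates can only increase it. As $\omega_t\le1$, this gives $D_t\ge e^{\omega_t^2/2}D_{t-1}$. Now $D_0=1$, and $D_T\le e^{2N\gamma}$ by Lemma~\ref{lem:det}, so $\sum_t\omega_t^2\le4N\gamma$. By Cauchy--Schwarz, $\sum_t\omega_t\le2\sqrt{N\gamma T}$. Summing~\eqref{eq:step} finishes the proof. \qed
\end{proof}

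\begin{proof}(Theorem~\ref{thm:main})
The regret of round $t$ is the telescoping sum $\sum_i[F_t(a_{t,<i})-F_t(a_{t,<i},a_{t,i})]$. Hence
\[
R_T-M_T=\sum_{i=1}^K\sum_{t=1}^T\bigl[F_t(a_{t,<i},g_{t,i})-F_t(a_{t,<i},a_{t,i})\bigr].
\]
By Lemma~\ref{lem:exchange} and (A4), each bracket has absolute value at most $(1+C\Lambda)y_{t,i}$. Lemma~\ref{lem:stage} now gives the inequality in~\eqref{eq:main}. The rate follows from $\gamma=\tilde O(\deff)$, $b=\tilde O(\sqrt{\deff})$ and $\epsilon T\le\sqrt T$. \qed
\end{proof}

\begin{proof}(Corollary~\ref{cor:weak})
For every arm $a$, Lemma~\ref{lem:exchange} gives
\[
F_t(a_{t,<i},g_{t,i})-F_t(a_{t,<i},a)\ge(1-C\Lambda)\,[n_i(x_{t,i},g_{t,i})-n_i(x_{t,i},a)]\ge0 .
\]
So every summand of $M_T$ vanishes, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\subsection{The Width Hypothesis}\label{app:width}
We check that (A3) holds in the setting of~\cite{azj}, which assumes the conditions of~\cite[Lemma~5.4]{zhou} and lets the widths tend to infinity for fixed $T$. The error $\epsilon$ in the assumed events tends to zero in this limit, so eventually $\epsilon\le T^{-1/2}$.

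There are finitely many queries and plans, so all possible inputs lie in a finite set that does not depend on the initialization. By a union bound, it suffices that each inner product of features converge in probability to its NTK entry.

The assumed events use gradients at initialization. For these, the convergence is the defining property of the NTK~\cite{jacot}. It is~\cite[Lemma~B.1]{zhou} for the reward networks, and it is an explicit assumption of~\cite{azj} for the cost model.

The pseudocode in~\cite{azj} uses current gradients instead. For that version, one also needs
\[
\|\nabla f(x;\theta_t)-\nabla f(x;\theta_0)\|_2/\sqrt m\to0
\]
in probability, for each $t\le T$, as the width $m$ of a model $f$ grows. For the reward networks this holds under the assumed conditions by~\cite[Lemmas~B.2, B.5 and~B.6]{zhou}. For the cost model we read it as part of those conditions, since~\cite{azj} applies Lemma~5.4 of~\cite{zhou} to that model as well. Our proof is the same for both choices of features.

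\subsection{Verification of the Counterexamples}
\begin{proof}(Proposition~\ref{prop:counter})

\paragraph{Hypotheses.} Condition (A2) holds with $L_n=1/2$ and $L_o=1$, so $\Lambda=1/2$. Mean rewards lie in $[0,1]$. The inputs of each reward network are distinct unit vectors with the same positive first coordinate, so no two are parallel. After the isometry $x\mapsto(x,x)/\sqrt2$, they meet the input conditions of~\cite{zhou}.

Each reward is the restriction of a linear function whose coefficient vector has norm at most $1$. For centered jointly Gaussian $\xi,\xi'$, writing $\xi_+=(\xi+|\xi|)/2$ gives
\[
2\,\mathbb E[\xi_+\xi'_+]=\tfrac12\mathbb E[\xi\xi']+\tfrac12\mathbb E[|\xi||\xi'|].
\]
So the covariance kernel of each layer dominates half that of the previous layer, in the positive semidefinite order. The NTK of a depth-$L$ network dominates half of its last covariance kernel, and hence dominates $2^{-L}\langle x,x'\rangle$. The rewards therefore have norm at most $2^{L/2}$ in its reproducing kernel Hilbert space, independently of $T$.

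These are the conditions under which sufficiently wide and sufficiently trained networks satisfy the reward confidence events with probability $1-O(\delta)$; see~\cite[Lemmas~5.1--5.3]{zhou} and~\cite[Lemma~1]{azj}. The cost events hold trivially. This gives (A1), and Appendix~\ref{app:width} gives (A3).

\paragraph{Effective Dimension.} Fix $T$ and let $s\uparrow1/\sqrt2$. Every context tends to one of two points, and there are three arms. By continuity, each of the finitely many possible NTK matrices tends to a matrix of rank at most $6$, with entries bounded by some $E\ge1$ independent of $T$. For such an $\ell\times\ell$ matrix $H$,
\[
\log\det(I+H/\lambda)\le6\log(1+E\ell/\lambda)\le6E\log(1+\ell/\lambda).
\]
Thus $\deff\le6E+1$ on every run once $s$ is close enough to $1/\sqrt2$.

\paragraph{Part 1.} In $\mathcal I(\rho,\tau)$, choosing $a$ first gives $F_t(a)=s+a(\rho+\tau)s/2$. The two first-subtask arms have outputs at distance $2s$ and net rewards that differ by $\rho s$. So for $\rho>0$, alignment holds with $C=2/\rho$, and the greedy arm is $+1$. For $\tau=-1$ the oracle plays $-1$ and gains $(1-\rho)s$ by doing so. Hence $M_T=(1-\rho)sT$, and the lower bound in Theorem~\ref{thm:main} gives the claim.

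\paragraph{Part 2.} For $\rho=0$ both arms are greedy, and the choice $g_{t,1}=\tau$ gives $M_T=0$. The sign $\tau$ affects only the rewards of the second subtask. These train only that subtask's network, which influences no decision because the subtask has a single arm. With the same randomness, the two instances therefore produce the same arms $a_{t,1}$. In each round this arm equals $-\tau$ in exactly one instance, where it incurs regret $s\ge1/2$. \qed
\end{proof}

\end{document}
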